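# Testing Causal Models with Hidden Variables: Tight Delay Bounds and Irredundant Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with hidden variables can be checked against data by testing the conditional independencies (CIs) of its c-component local Markov property (C-LMP). Jeong, Ejaz, Tian and Bareinboim list the non-vacuous ones with delay $O(n^2(n+m))$, for a graph with $n$ nodes and $m$ edges. We list the same CIs with delay $O(n(n+m))$. After the first output the delay is $O(s(n+m))$, where $s$ is the size of the largest c-component. Under the Strong Exponential Time Hypothesis, no algorithm has delay $O((n+m)^{2-\varepsilon})$. We then determine exactly which of these CIs must be tested when the distribution is positive. The resulting list can be exponentially shorter, and it is always within a factor $n$ of the shortest list of CIs of any form. Unless P = NP, no list with such a guarantee can be produced with polynomial delay.

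## 1 Introduction

A causal conclusion is only as reliable as the graph it was derived from. The most accessible way to check a graph is to compare the CIs it implies with observational data. There can be exponentially many of these, so one tests a subset that implies the rest.

For graphs with unobserved confounders, Richardson (2003) identified such a subset. Jeong, Ejaz, Tian and Bareinboim (2025) recast it as C-LMP. Their main theorem is that the algorithm ListCI lists its non-vacuous members with delay $O(n^2(n+m))$. To our knowledge this is the best bound available. It leaves open how fast the list can be produced and how much of it is needed.

**Summary of contributions.**

1. We reduce the delay by a factor of $n$, with the same output and no added assumption on the graph or the distribution (Thm. 1). The memory used grows with the output. A variant with $O(n^2)$ memory has delay $O(n(n+m)^{3/2})$, which is never worse than the bound for ListCI.
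2. We show that quadratic dependence on the size of the graph is optimal under standard conjectures (Thm. 2).
3. For positive distributions, we show that C-LMP has a unique minimal sufficient sublist, and we describe it graphically. On every graph, its length is within a factor $n$ of the optimum (Thm. 3).
4. We show that no near-optimal list can be produced with polynomial delay unless P = NP (Thm. 4).

Appendix A discusses previous work, and Appendix B contains all proofs.

## 2 Preliminaries

**Causal graphs.** A causal graph $G$ on nodes $V$ has directed edges, which form no cycle, and bidirected edges. We fix a topological ordering $\prec$. We write $\max C$ for the last node of $C$, and $V^{\le X}$ for $X$ together with its predecessors. The sets $Pa(C)$, $An(C)$ and $De(C)$ of parents, ancestors and descendants all include $C$. A set $S$ is *ancestral* if $An(S)=S$, and $G_S$ is the subgraph induced on $S$. We write $C+v$ for $C\cup\{v\}$ and $C-v$ for $C\setminus\{v\}$.

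**C-components.** Two nodes joined by a bidirected edge are *spouses*. Let $N(C)$ be the set of nodes outside $C$ with a spouse in $C$. "Connected" always refers to bidirected edges, and a *c-component* is a maximal connected set.

**Definition 1 (AC and C-LMP; Jeong et al. 2025).** An *ancestral c-component* (AC) is a c-component $C$ of $G_S$ for some ancestral $S$. Equivalently, $C$ is connected and $N(C)\cap An(C)=\emptyset$. It is an AC *relative to* $X=\max C$. Put

$$S^+(C)=V^{\le X}\setminus De(N(C)),\qquad W(C)=S^+(C)\setminus Pa(C).$$

C-LMP consists of the statements

$$\sigma(C):\quad X\perp W(C)\mid Pa(C)-X .$$

If $W(C)\neq\emptyset$, then $C$ is *admissible* and $\sigma(C)$ is *non-vacuous*.

For $Y\subseteq V^{\le X}$, let $cl_X(Y)$ be the c-component of $X$ in $G_{An(Y+X)}$. It is an AC relative to $X$, and it is monotone in $Y$.

**Lemma 1 (Basic properties).**

- (a) If $S$ is ancestral and $K$ is a c-component of $G_S$, every node of $S\setminus Pa(K)$ that precedes $\max K$ lies in $W(K)$.
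- (b) For every AC $C$, the set $S^+(C)$ is ancestral and has $C$ as a c-component. In particular, $\sigma(C)$ determines $C$.

**Markov properties.** A distribution satisfies the global Markov property (GMP) if every d-separation of $G$ holds in it as a CI. We use three results of Richardson (2003). For the first two, see also Jeong et al. (2025, Thm. 1 and Prop. C.1.1).

- **(F1)** Each non-vacuous $\sigma(C)$ is a d-separation, and a distribution satisfies GMP if and only if it satisfies every $\sigma(C)$.
- **(F2)** Let $S$ be ancestral, let $v\in S$ have no child in $S$, and let $K$ be its c-component in $G_S$. Then $Pa(K)-v$ d-separates $v$ from $S\setminus Pa(K)$.
- **(F3)** If $Z$ d-separates $A$ from $B$, then $G_{An(A\cup B\cup Z)}$ has no path from $A$ to $B$ whose inner nodes are all colliders.

**Delay.** The delay bounds the time before the first output, between outputs, and after the last. We use the RAM model in which a pointer occupies one word.

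## 3 Listing CIs Faster

ListCI explores a binary search tree and spends $O(n(n+m))$ time at each node deciding whether an admissible AC lies below it. We use the same kind of tree. Sec. 3.1 reduces the decision to linear time, given certain auxiliary sets. Sec. 3.2 shows that few of these sets are ever needed, and Sec. 3.3 assembles the algorithm.

### 3.1 Deciding Whether an Admissible AC Exists

A *state* for $X$ is a pair $(I,F)$, where $I$ is an AC relative to $X$ and $F\subseteq N(I)$. Let $\mathcal A(I,F)$ be the family of admissible ACs relative to $X$ that contain $I$ and avoid $F$. The *available* nodes form the ancestral set $A=V^{\le X}\setminus De(F)$, which contains $An(I)$.

**Definition 2 (Buried component, shadow, free node).** A set $K$ is *buried in* an AC $I$ if it is a c-component of $G_{An(I)}$ other than $I$. Its *shadow* is

$$Sh(K)=\{D\in N(K): \text{some proper ancestor of } D \text{ is in } N(K)\}.$$

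A node $D\in A\setminus An(I)$ is *free* if all of the following hold:

- (i) $D\notin N(I)$;
- (ii) $D$ has no spouse in $An(D)\setminus An(I)$;
- (iii) $D\notin Sh(K)$ for every $K$ buried in $I$.

**Lemma 2 (Local criterion).** $\mathcal A(I,F)\ne\emptyset$ if and only if $An(I)\neq Pa(I)$ or some node is free.

**Example 1.** Take the edges $X\leftrightarrow E\leftrightarrow B\leftrightarrow D$, $B\to X$ and $E\to D$, with $X$ last. In the state $(\{X\},\emptyset)$, the component $\{B\}$ is buried. The node $E$ fails (i) and $D$ fails (iii), so $X$ has no non-vacuous CI. If $E\to D$ is deleted, then $D$ becomes free and we obtain $X\perp D\mid B$. ∎

### 3.2 Reusing Buried Components

Computing one shadow takes linear time, and a single state may need $\Theta(n)$ of them. However, $Sh(K)$ depends only on $K$, so it can be stored and reused.

An admissible $K$ can be charged to its own CI, which belongs to an earlier variable. The difficulty lies with inadmissible ACs, which can be exponentially more numerous than the outputs. The next lemma shows that few of them are ever buried.

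If an AC $J$ has inadmissible buried components, let $top(J)$ be the one whose last node is latest.

**Lemma 3 (Number of buried components).**

- (a) Every inadmissible component buried in $J$, other than $top(J)$, is buried in $top(J)$.
- (b) Let $k_X$ be the number of admissible ACs relative to variables that precede $X$. At most $n+sk_X$ inadmissible ACs are buried in ACs relative to those variables.

### 3.3 The Algorithm

**Algorithm FastListCI$(G,\prec)$.** Compute the matrix of the ancestor relation, and create an empty table and an empty queue. For each $X$ in the order $\prec$, call Visit$(X,cl_X(\emptyset),\emptyset)$. Meanwhile, output CIs from the queue at the fixed rate given in Appendix B.1.

**Visit$(X,I,F)$:**

1. Look up the shadow of each component buried in $I$. Compute and store those that are missing.
2. If $An(I)=Pa(I)$ and no node is free, return.
3. If $N(I)\cap A=\emptyset$, append $\sigma(I)$ to the queue and return.
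4. Choose $v\in N(I)\cap A$. Call Visit$(X,I,F+v)$ and then Visit$(X,cl_X(I+v),F)$.

**Theorem 1 (Correctness and delay of FastListCI).** For every causal graph and topological ordering, FastListCI outputs exactly the non-vacuous CIs of C-LMP, each once. It produces its first output, or halts, within $O(n(n+m))$ time. From then on its delay is $O(s(n+m))$.

Without the table and the queue, the algorithm can be run in $O(n^2)$ space with delay $O(n(n+m)^{3/2})$.

## 4 Lower Bounds on the Delay

Theorem 1 gives a delay at most quadratic in the input size $n+m$. In this section we show that the exponent is optimal under standard conjectures.

The *Orthogonal Vectors* problem (OV) gives two families of $M$ subsets of $\{1,\dots,d\}$. It asks whether some member of the first is disjoint from some member of the second. The Strong Exponential Time Hypothesis (SETH) excludes time $O(M^{2-\varepsilon}\,\mathrm{poly}(d))$ for every $\varepsilon>0$ (Williams 2005).

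The *combinatorial clique conjecture* states that for no constants $h\geq3$ and $\delta>0$ can a combinatorial algorithm detect an $h$-clique among $\nu$ nodes in time $O(\nu^{h-\delta})$ (see Abboud, Backurs and Vassilevska Williams 2015). "Combinatorial" is the usual informal term for algorithms that, like ListCI and FastListCI, avoid fast matrix multiplication.

**Theorem 2 (Optimality of the exponent).** Let $0<\varepsilon\le1$.

- (a) If the non-vacuous CIs of C-LMP can be listed with delay $O((n+m)^{2-\varepsilon})$, then OV can be solved in time $O((Md)^{2-\varepsilon})$, and SETH fails.
- (b) If a combinatorial algorithm attains this delay after any polynomial amount of preprocessing, then the combinatorial clique conjecture fails.

Part (a) comes from the cost of finding the first CI. Part (b) shows that, for combinatorial algorithms, the quadratic cost persists along the list.

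## 5 The Essential Local Markov Property

We now ask which of the listed CIs need testing. A distribution satisfies *intersection* if $A\perp B\mid Z\cup D$ and $A\perp D\mid Z\cup B$ together imply $A\perp B\cup D\mid Z$. Every distribution with a strictly positive density does.

Fix a class $\mathcal P$ of distributions that satisfy intersection, containing all strictly positive binary distributions. A set of d-separations of $G$ is *sufficient* if every member of $\mathcal P$ that satisfies them satisfies GMP. Let $opt(G)$ be the least size of a sufficient set, where statements $A\perp B\mid Z$ of any form are allowed.

**Definition 3 (Essential AC).** An AC $C$ relative to $X$ is *essential* if there is a nonempty $U\subseteq W(C)$ such that

$$U\subseteq Pa\big(cl_X(C\cup U+v)\big)\quad\text{for every } v\in N(C) \text{ with } v\prec X .$$

Let $ess(G)$ be the number of essential ACs under the given ordering.

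The condition can be checked in polynomial time. Start from $U=W(C)$ and repeatedly delete nodes that violate it. By monotonicity of $cl_X$, no member of a valid $U$ is ever deleted.

**Theorem 3 (The irredundant part of C-LMP).**

- (a) A subset of C-LMP is sufficient if and only if it contains $\sigma(C)$ for every essential $C$.
- (b) For every graph and topological ordering, $opt(G)\le ess(G)\le n\cdot opt(G)$.

**Example 2.** Let $G$ consist of an isolated node $Y$, placed first, and a bidirected clique on $n-1$ nodes. Every nonempty subset of the clique is an admissible AC with $W=\{Y\}$, so ListCI outputs $2^{n-1}-1$ CIs. Only the $n-1$ initial segments of the clique are essential. ∎

Filtering the output of FastListCI gives the essential CIs, but with no bound on the delay. This loss cannot be avoided.

**Theorem 4 (Hardness of listing a short sufficient set).** It is NP-hard to distinguish $ess(G)=O(n^2)$ from $ess(G)\ge2^{n/5}$. Unless P = NP, no algorithm outputs a sufficient set in time polynomial in $n$ and $opt(G)$. In particular, none lists a sufficient set of size $\mathrm{poly}(n)\cdot opt(G)$ with polynomial delay.

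## 6 Conclusions

The non-vacuous CIs of C-LMP can be listed with delay $O(n(n+m))$, and under SETH the quadratic dependence on the input size is optimal. For positive distributions, the essential ACs identify exactly the tests that cannot be dropped. Two questions remain open: whether the same delay is attainable in polynomial space, and whether it can be lowered on dense graphs.

# Appendices

## A Previous Work

**Listing.** ACs, admissibility and the search tree are taken from Jeong et al. (2025), whose search follows Takata (2010). Wienöbst, van der Zander and Liśkiewicz (2024) obtained delay $O(n(n+m))$ for a different problem, listing front-door sets, also by speeding up the existence test. Evening out the delay with a queue is a standard device (see Capelli and Strozecki 2019). The new ingredients of Thm. 1 are Lemmas 2 and 3.

| Algorithm | Delay | Space |
|---|---|---|
| ListCI | $O(n^2(n+m))$ | polynomial |
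| FastListCI without table and queue | $O(n(n+m)^{3/2})$ | $O(n^2)$ |
| FastListCI | $O(n(n+m))$, then $O(s(n+m))$ | polynomial per CI |

**Shorter lists.** Kang and Tian (2005) shorten Richardson's list under the composition axiom. Their Lemma 2 also gives a sufficient condition for redundancy under any distribution, and our derivation of (2) below uses the same contraction step.

Hu and Evans (2022) give a refined Markov property for maximal ancestral graphs. While discussing bidirected graphs, they conjecture that a minimal defining list is hard to obtain. Thm. 4 proves a statement of this kind for general graphs and positive distributions. The sets $R$ in our proof of Thm. 3 are the *constrained sets* of Hu and Evans; see also Andrews et al. (2022).

Ruling out fast enumeration by running an algorithm against a clock goes back to Lawler, Lenstra and Rinnooy Kan (1980). Brosse et al. (2023) prove such a result for inclusion-wise minimal separators.

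## B Proofs

### B.1 Section 2 and 3 Proofs

**Proof of Lemma 1.** (a) The ancestral set $S$ avoids $N(K)$, so it avoids $De(N(K))$.

(b) Removing a set closed under descendants from $V^{\le X}$ leaves an ancestral set. It contains $C$ because $An(C)$ avoids $N(C)$, and it contains no node of $N(C)$. ∎

We use the following observation repeatedly. If $C\in\mathcal A(I,F)$, then $F\subseteq N(C)$, and hence $C\subseteq S^+(C)\subseteq A$.

**Proof of Lemma 2.** ($\Leftarrow$) If $An(I)\ne Pa(I)$, then $I$ is admissible by Lemma 1(a).

Now let $D$ be free, and put $S=An(I+D)\subseteq A$. Let $B$ consist of $D$ and all components $K$ buried in $I$ with $D\in N(K)$. We claim that $B$ has no spouse in $S\setminus B$.

- A spouse of $D$ in $S$ lies in $An(I)$ by (ii) and outside $I$ by (i). It therefore lies in one of the components included in $B$.
- Let $K$ be one of these components. A node of $N(K)\cap S$ lies outside $An(I)$, hence in $An(D)$. By (iii) it equals $D$.

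Since $X\notin B$, the AC $C=cl_X(I+D)$ does not contain $D$. Also, $D$ has no child in $S$, because $D\notin An(I)$. Thus $D\notin Pa(C)$, and Lemma 1(a) gives $D\in W(C)$. As $I\subseteq C\subseteq A$, we have $C\in\mathcal A(I,F)$.

($\Rightarrow$) Suppose that $An(I)=Pa(I)$ and no node is free, but that $C\in\mathcal A(I,F)$. Take $D\in W(C)$. Then $D\notin Pa(I)=An(I)$. The set $S=An(I+D)$ lies in $S^+(C)\subseteq A$ and avoids $N(C)$. So any node joined to $C$ by a bidirected path inside $S$ belongs to $C$.

We show by induction along $\prec$ that every $E\in S\setminus An(I)$ belongs to $C$. Since $E$ is not free, one of three cases holds.

- If (i) fails, $E$ has a spouse in $I\subseteq C$.
- If (ii) fails, $E$ has a spouse that is an earlier node of $S\setminus An(I)$. That spouse is in $C$ by induction.
- If (iii) fails, $E$ and a proper ancestor $E'$ both lie in $N(K)$ for some buried $K$. Then $E'\in S\setminus An(I)$, so $E'\in C$ by induction. A bidirected path through $K\subseteq S$ joins $E'$ to $E$.

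In each case $E\in C$. In particular $D\in C$, which contradicts $D\in W(C)$. ∎

**Proof of Lemma 3.** Note that a c-component of $G_S$ contained in a set $S'\subseteq S$ is also a c-component of $G_{S'}$.

(a) Let $L=top(J)$, and let $K$ be another inadmissible component buried in $J$. All nodes of $K$ precede $\max L$, and $W(L)=\emptyset$. Lemma 1(a) with $S=An(J)$ gives $K\subseteq Pa(L)\subseteq An(L)\subseteq An(J)$. Hence $K$ is buried in $L$.

(b) Let $K$ be one of the ACs being counted. Among the ACs in which $K$ is buried, choose $J$ so that $Y=\max J$ is earliest and, subject to this, $J$ is inclusion-minimal. Then $Y\prec X$. Since $\max top(J)\prec Y$, part (a) forces $K=top(J)$. So $J$ determines $K$, and it suffices to count the possible $J$.

Let $H$ be the set of nodes other than $Y$ that lie in $An(J)$ and have no child there. Then $H\subseteq J$ and $An(J)=An(H+Y)$, so $J=cl_Y(H)$. The case $H=\emptyset$ gives at most $n$ possibilities.

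Otherwise, choose $h\in H$ farthest from $Y$ along bidirected paths inside $J$. The set $S=An(J)-h$ is ancestral. Let $C\subsetneq J$ be the c-component of $Y$ in $G_S$. A shortest path from $Y$ to another node of $H$ cannot pass through $h$. Hence $H-h\subseteq C$, and

$$J=cl_Y(C+h).$$

By the minimality of $J$, the set $K$ is not buried in $C$. So some node of $K$ lies outside $An(C)$. That node is in $S\setminus Pa(C)$ and precedes $Y$, so $C$ is admissible by Lemma 1(a). There are at most $k_X$ choices for $C$, and at most $s$ choices for $h$ given $C$. ∎

**Proof of Theorem 1.**

*Correctness.* Every AC $C$ relative to $X$ contains $cl_X(\emptyset)$, because $An(X)$ avoids $N(C)$. So the initial state represents all admissible ACs relative to $X$.

By Lemma 2, a call passes line 2 exactly when its family is nonempty. A member of the family other than $I$ is connected and lies in $A$, so it contains a node of $N(I)\cap A$. Hence the family is $\{I\}$ when line 3 applies.

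In line 4, the set $cl_X(I+v)$ contains $I+v$ and lies in $A$, so both new pairs are states. Any AC relative to $X$ that contains $I+v$ also contains $cl_X(I+v)$. The two calls therefore split the family into the members that avoid $v$ and those that contain it.

The quantity $|I|+|F|$ increases along each branch, and $I\cup F$ lies in one c-component of $G$. So a branch has at most $s$ calls, and each admissible AC is reached exactly once. By Lemma 1(b), the resulting CIs are distinct.

*Cost of a call.* The ancestor matrix is computed once, in $O(n(n+m))$ time. A missing shadow costs $O(n+m)$, by one directed search from the children of the nodes in $N(K)$. The rest of a call costs $O(n+m)$ in total:

- Graph searches give $A$, $An(I)$, $Pa(I)$, $N(I)$, $cl_X(I+v)$, $\sigma(I)$ and the buried components. One scan along $\prec$ sorts all the components.
- The table is a trie on sorted node lists, with lazily initialized child arrays (Aho, Hopcroft and Ullman 1974, Exercise 2.12). Finding or inserting $K$ takes $O(|K|)$ time, and the components are disjoint.
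- Condition (ii) needs $O(1)$ matrix lookups per bidirected edge.
- Condition (iii) is checked by marking all the shadows. Their total size is at most $\sum_K|N(K)|\le m$.

*Total cost.* Fix $k\ge1$. Consider the run until the $k$-th CI is queued, or until the end if there are fewer than $k$. Every call that has passed line 2 lies on the branch of a queued CI. So the number of calls is $t\le n+2sk$.

Each shadow is computed once, for some $K$ buried in the current $I$. There are three kinds of such $K$.

1. $K$ is admissible. Since $\max K\prec\max I$, the CI $\sigma(K)$ has already been queued. There are at most $k$ of these.
2. $K=top(I)$. There are at most $t$ of these.
3. $K$ is inadmissible and is not $top(I)$. By Lemma 3(a) it is buried in $top(I)$, an AC relative to a variable that has been fully processed. By Lemma 3(b), applied to the latest variable reached, there are at most $n+sk$ of these.

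The run so far therefore takes at most $\tau(k)=c(n+sk)(n+m)$ steps, for an absolute constant $c$.

*Delay.* Count the steps of the search. When the count reaches $\tau(k)$, output the $k$-th CI, which by then is in the queue. When the search ends, output what remains in the queue and halt. Writing a CI takes $O(n)$ time. The stated bounds follow from $\tau(1)=O(n(n+m))$ and $\tau(k+1)-\tau(k)=cs(n+m)$.

*Polynomial space.* Output each CI when it is found, and recompute the shadows in every call. Put $q=\sqrt{n+m}$. If $|N(K)|\le q$, compare all pairs in $N(K)$ using the matrix. Over all such $K$ this costs $O(n+mq)$. Fewer than $m/q+1$ components remain, and each takes one search. A call thus costs $O((n+m)^{3/2})$.

Between two outputs, each call is an initial call, or a child of a call on the branch of the previous or next output. There are $O(n)$ such calls, and the same holds before the first output and after the last. The matrix and the recursion stack take $O(n^2)$ space. ∎

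### B.2 Section 4 Proofs

Both parts use one construction. Take disjoint sets $Q_1,\dots,Q_\ell$ with union $Q$, and disjoint sets of *items* $T_0,\dots,T_\ell$. Put $T=T_1\cup\dots\cup T_\ell$.

Each item $t$ *requires* a set $req(t)\subseteq Q$. An item $t\in T_i$ with $i\ge1$ *rejects* $rej(t)=Q_i\setminus req(t)$, and items of $T_0$ reject nothing. Extend $req$ and $rej$ to sets by taking unions. A set $R$ of items is *consistent* if $req(R)\cap rej(R)=\emptyset$. It is *full* if it meets each of $T_1,\dots,T_\ell$.

The graph has nodes ordered $\alpha\prec\beta\prec Q\prec T_0\prec T$, and these edges:

- $\alpha\to\beta$;
- $\beta\to u$ and $\beta\leftrightarrow u$ for $u\in Q\cup T_0$;
- $\alpha\to t$, $\alpha\leftrightarrow t$ and $\beta\to t$ for $t\in T$;
- $q\to t$ for $q\in req(t)$, and $q\leftrightarrow t$ for $q\in rej(t)$, for every item $t$.

**Lemma B.1.** Every admissible AC has the form $R+\alpha$, with $R\subseteq T$ nonempty and consistent. If $R\subseteq T$ is full, then $R+\alpha$ is an admissible AC if and only if $R+t$ is consistent for some $t\in T_0$.

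*Proof.* An AC contains every node that is both a parent and a spouse of one of its members. So an AC that meets $Q\cup T_0$ contains $\beta$, and one that meets $T$ contains $\alpha$.

Suppose that $\beta\in C$. Then $\alpha\in Pa(C)$ and $Q\cup T_0\subseteq C\cup N(C)$. Moreover, either $C$ precedes all of $T$, or $\alpha\in C$ and $T\subseteq C\cup N(C)$. Thus $W(C)=\emptyset$. The AC $\{\alpha\}$ is also inadmissible.

This leaves the sets $C=R+\alpha$ with $\emptyset\ne R\subseteq T$. For these,

$$An(C)=Pa(C)=C\cup req(R)+\beta,\qquad N(C)=(T\setminus R)\cup rej(R).$$

So $C$ is an AC exactly when $R$ is consistent. In that case $W(C)$ consists of $Q\setminus(req(R)\cup rej(R))$ and the items $t\in T_0$ with $req(t)\cap rej(R)=\emptyset$. The first part is empty when $R$ is full. ∎

**Proof of Theorem 2.** (a) Take $\ell=1$ and $Q=\{1,\dots,d\}$. Each set $a$ of the first family gives an item of $T_1$ that requires $Q\setminus a$, and so rejects $a$. Each set $b$ of the second family gives an item of $T_0$ that requires $b$.

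The graph has size $O(Md)$ and is built in that time. By Lemma B.1, it has an admissible AC if and only if some $a$ and $b$ are disjoint. So running the listing algorithm until it first outputs or halts solves OV.

(b) Let the preprocessing take time $O((n+m)^c)$ with $c\ge1$. Choose an integer $r\ge3/\varepsilon$. Then choose $\ell\geq1$ so that $h=r(\ell+1)$ is at least $(r+1)c+1$.

Given an undirected graph $H$ on $\nu$ nodes, let $Q_i=\{p_{i,x},q_{i,x}:x\in V(H)\}$. Let $T_i$ contain an item $(i,K)$ for each $r$-clique $K$ of $H$. The item $(i,K)$ requires:

- $q_{j,x}$ for all $x\in K$ and $j\in\{1,\dots,\ell\}\setminus\{i\}$;
- if $i\ge1$, also $p_{i,x}$ for all $x\in K$, and $q_{i,x}$ for all $x$ adjacent to every node of $K$.

Two different items of the same class $T_i$, $i\ge1$, conflict on some $p_{i,x}$. Two items of different classes are consistent exactly when their cliques are disjoint and completely joined. By Lemma B.1, $H$ has an $h$-clique if and only if some admissible AC has a full $R$. Also, at most $b=\ell(\nu^r+1)^{\ell-1}$ admissible ACs have an $R$ that is not full.

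Run the listing algorithm until it halts or has produced $b+1$ CIs. Check whether any of them has a full $R$, which can be read from the CI's variable and conditioning set. This decides whether $H$ has an $h$-clique. Since $n+m=O(\nu^{r+1})$, the time is

$$O\big(\nu^{(r+1)c}+\nu^{r(\ell-1)+(r+1)(2-\varepsilon)}\big)=O\big(\nu^{h-1}+\nu^{h+2-\varepsilon(r+1)}\big)=O(\nu^{h-1}).\qquad∎$$

### B.3 Section 5 Proofs

**Proof of Theorem 3.**

*The essential CIs are sufficient.* Let $P\in\mathcal P$ satisfy them. We prove every $\sigma(C)$ by induction on $X=\max C$ and, for fixed $X$, by downward induction on $|C|$. By the induction hypothesis and (F1), $P$ satisfies GMP for the subgraph on the predecessors of $X$.

Let $C$ be inessential, and write $W=W(C)$ and $Z=Pa(C)-X$. Choose an inclusion-minimal $U\subseteq W$ with

$$X\perp W\setminus U\mid Z\cup U. \tag{1}$$

Such a set exists, since $U=W$ qualifies. We must show that $U=\emptyset$.

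Suppose not. As $C$ is inessential, there are $v\in N(C)$ with $v\prec X$ and $D\in U$ such that $D\notin Pa(C')$, where $C'=cl_X(C\cup U+v)$. By monotonicity, we may replace $v$ by its earliest ancestor in $N(C)$. Put $S=An(C\cup U+v)$. Then $S-v\subseteq S^+(C)$, and so $v$ has no child in $S$. Let $T=S\setminus\{X,v,D\}$.

Since $C'\supseteq C+v$, the statement $\sigma(C')$ holds by induction. Lemma 1(a), decomposition and weak union give $X\perp D\mid T+v$.

The set $S-X$ is ancestral, and the c-component of $v$ in it is contained in $C'$. So (F2) and weak union give $v\perp D\mid T$. Contraction and decomposition now yield

$$X\perp D\mid T. \tag{2}$$

We have $Z\cup(U-D)\subseteq T\subseteq Z\cup(W-D)$. Let $Y=W\setminus(T+D)$. Weak union applied to (1) gives $X\perp Y\mid T+D$. Contraction with (2) gives $X\perp Y+D\mid T$, and weak union then gives

$$X\perp D\mid Z\cup(W-D).$$

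Applying intersection to this statement and (1) shows that (1) holds with $U-D$ in place of $U$. This contradicts minimality. So every $\sigma(C)$ holds, and GMP follows from (F1).

*The essential CIs are necessary.* Let $C$ be essential relative to $X$, with $U$ as in Def. 3, and put $R=C\cup U$. On $\{-1,1\}^V$, define the strictly positive distribution

$$P_R(\omega)=2^{-n}\Big(1+\tfrac12\prod_{u\in R}\omega_u\Big).$$

It violates $A\perp B\mid Z$ exactly when $R\subseteq A\cup B\cup Z$ and $R$ meets both $A$ and $B$. To see this, consider the margin on $A\cup B\cup Z$.

- If it omits a node of $R$, it is uniform.
- If $R$ misses $A$ or $B$, its density does not depend on that side.
- Otherwise, given $Z$, the products over $R\cap A$ and over $R\cap B$ each have mean $0$, while their product has mean $\pm\frac12$.

In particular, $P_R$ violates $\sigma(C)$ and hence GMP. So every sufficient set contains a d-separation $A\perp B\mid Z$ that $P_R$ violates. We claim that

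$$C=cl_X\big(An(A\cup B\cup Z)\cap V^{\le X}\big). \tag{3}$$

Call the right-hand side $C'$. The set in parentheses contains $R$, so $C'\supseteq C$. If $C'\ne C$, then $C'$ contains some $v\in N(C)$ with $v\prec X$. By Def. 3 and monotonicity, $R\subseteq Pa(C')$. Any two nodes of $Pa(C')$ are joined by a path whose inner nodes are colliders in $C'$. Taking one node in $R\cap A$ and one in $R\cap B$ contradicts (F3). This proves (3).

By (3), a single statement serves at most one essential AC for each $X$. Hence $ess(G)\le n\cdot opt(G)$, which with sufficiency proves (b).

For (a), suppose that the violated statement is $\sigma(C'')$. Then $\max C''\in R\subseteq V^{\le\max C''}$, so $\max C''=X$. By Lemma 1(b), the right-hand side of (3) is $C''$. Hence $C''=C$. ∎

**Proof of Theorem 4.** Let $\varphi$ be a CNF formula with $r$ variables and $t\geq1$ nonempty clauses. Create nodes $X,Y,D$. For each variable, create nodes $a_i,b_i$ and literal nodes $x_i,\bar x_i$. For the $j$-th clause, create a *layer* $L_j$ with one node per literal occurrence. Put $L_0=\{X\}$ and $L_{t+1}=\{Y\}$, and let $\Lambda$ be the union of all layers. The edges are:

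- $D\to a_i\to Y$ and $b_i\to\bar x_i$;
- a directed edge from each literal to each of its occurrences;
- $a_i\leftrightarrow b_i\leftrightarrow x_i\leftrightarrow X\leftrightarrow\bar x_i$;
- a bidirected edge between any two nodes in the same layer or in consecutive layers.

No node of $\Lambda$ has a child. Take any topological ordering with $X$ last.

*Each satisfying assignment gives its own essential AC.* Let $C$ consist of $X$, $Y$, the true literals and their occurrences. It meets every layer, so it is connected. Its other ancestors are $D$, all $a_i$, and those $b_i$ with $\bar x_i\in C$. The set $N(C)$ consists of the false literals, their occurrences, and those $b_i$ with $x_i\in C$. So $C$ is an AC, and $D\in W(C)$.

For every $v\in N(C)$, there is an $i$ such that $An(C+v)$ contains $x_i$, $b_i$ and $a_i$. Then $a_i\in cl_X(C+v)$, so $D\in Pa(cl_X(C+v))$. Thus $C$ is essential, with $U=\{D\}$.

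*If $\varphi$ is unsatisfiable, then $ess(G)=O(n^2)$.* Let $C$ be essential relative to $X'$, with $U$ as in Def. 3. If $X'\notin\Lambda$, the c-component of $X'$ in $G_{V^{\le X'}}$ has at most three nodes. This accounts for $O(n)$ ACs, so assume that $X'\in\Lambda$.

Say that a set $B$ *blocks* $u\in U$ if it avoids $An(C\cup U)$ and meets every bidirected path in $V^{\le X'}$ from $X'$ to $u$ or to a child of $u$. In that case every $v\in N(C)$ with $v\prec X'$ lies in $De(B)$. Otherwise $An(C\cup U+v)$ would avoid $B$, and $u$ would violate Def. 3. Since $C$ avoids $De(B)$, it is the c-component of $X'$ in the subgraph on $V^{\le X'}\setminus De(B)$. So $X'$ and $B$ determine $C$.

It remains to find a blocking set in a fixed family of $O(n)$ sets. Recall that $N(C)$ avoids $An(C\cup U)$, and that $U$ avoids $Pa(C)$.

1. **$U$ contains some $u\in\Lambda$.** Then $C$ misses the layer of $u$. Walk from the layer of $X'$ toward that of $u$, and let $B$ be the first layer that $C$ misses. Then $B\subseteq N(C)$, and $B$ blocks $u$.

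2. **$U\cap\Lambda=\emptyset$ and $X'\ne X$.** Bidirected paths from $X'$ in $V^{\le X'}$ stay in $\Lambda$. Take any $u\in U$. Its children in $\Lambda$ are childless and lie outside $C\cup U$, so they form a set that blocks $u$.

3. **$U\cap\Lambda=\emptyset$ and $X'=X$.** The literals are spouses of $X$, so none is in $U$. One of the following holds.
   - Some $b_i\in U$. Then $\{x_i,\bar x_i\}\subseteq N(C)$, and this set blocks $b_i$.
   - Some $a_i\in U$. Then $Y,b_i\notin C$, so $x_i$ or $b_i$ is in $N(C)$. That node together with $Y$ blocks $a_i$.
   - $U=\{D\}$ and $Y\notin C$. No $a_i$ is in $C$, so $\{a_1,\dots,a_r\}$ blocks $D$.
   - $U=\{D\}$ and $Y\in C$. Then $C$ meets every layer. It also contains the literal of each occurrence in it, since that literal is an ancestor of $C$ and a spouse of $X$. If $C$ contained both $x_i$ and $\bar x_i$, then $b_i,a_i\in An(C)$. This would give $a_i\in C$ and $D\in Pa(C)$, which is impossible. So the literals in $C$ satisfy $\varphi$, and this case does not occur.

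These cases use $O(n)$ sets $B$ in total, so $ess(G)=O(n^2)$.

*The gap.* If the graph has $n_0$ nodes, add $n_0$ unused variables to $\varphi$, so that $n=5n_0$. A satisfiable formula now has at least $2^{n/5}$ satisfying assignments. This proves the first claim.

Finally, suppose that an algorithm outputs a sufficient set in time polynomial in $n$ and $opt(G)$. By Thm. 3(b), it halts within a fixed polynomial number $p(n)$ of steps when $\varphi$ is unsatisfiable. When $\varphi$ is satisfiable, it must write at least $2^{n/5}/n$ statements, which exceeds $p(n)$ for large $n$. Running it for $p(n)$ steps therefore decides satisfiability. ∎

## C Frequently Asked Questions

**Q1. Does the faster algorithm require a positive distribution?**

**Answer.** No. Thms. 1 and 2 concern only the graph, and the CIs listed are equivalent to GMP for every distribution. Intersection is used only to discard inessential CIs.

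**Q2. Is the delay optimal at every edge density?**

**Answer.** We do not claim this. Thm. 2 fixes the exponent of $n+m$, and so matches Thm. 1 on sparse graphs. It does not rule out a better bound on dense ones.
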